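# Direct Sum Envelopes: Exact Design Conditions and, under a Signal Condition, Optimal Groupwise Rates in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The envelope theorem of Guo, Li, Lu and Li (2015) turns an unbiased estimator of the central subspace into one of the groupwise central subspace. We show that the first estimator can be dispensed with. For groups of at least two predictors, we characterize the predictor distributions under which the envelopes of sliced inverse regression and directional regression are unbiased for every response.

Our main result is a finite-sample envelope theorem for first-order inverse regression with $g$ groups and $r$ response features. It assumes a well-conditioned but unknown covariance, concentration of quadratic forms, at most $\exp(\sqrt{\log n})$ indices per group, and the signal condition $ns_\ell^2\ge \exp(C\sqrt{\log n})(p_\ell+r+\log g)$, where $p_\ell$ is the size of group $\ell$ and $s_\ell$ its signal strength. A polynomial-time estimator then finds the envelope dimension of every group with probability at least $1-n^{-2}$, and estimates the $\ell$th summand with mean squared error $O\{p_\ell/(ns_\ell^2)\}$. For an active group with at most $p_\ell/2$ indices, this rate cannot be improved even if the covariance and all other groups' coefficients are known. With a multivariate response, $n=p^{1/2+o(1)}$ observations can suffice although all $p$ predictors are active.

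**Keywords:** Direct sum envelope; Groupwise central subspace; Linearity condition; Minimax rate; Order determination

## 1 Introduction

Predictors in large studies often come from several sources. A lung study, for example, may relate a battery of pulmonary tests to airway images, questionnaires and gene expression (Li, Liu and Chen, 2019). Each source may be of moderate size while their union is much larger than the sample. The analyst wants a few summary indices for each source, and may have no reason to believe that these indices are sparse.

Sufficient dimension reduction looks for the central subspace, which is spanned by the linear combinations of a predictor $X$ needed to describe a response $Y$ (Cook, 1998). Two standard estimators are sliced inverse regression (SIR; Li, 1991) and directional regression (DR; Li and Wang, 2007). Li, Li and Zhu (2010) studied reductions that respect known groups. Guo et al. (2015) then gave a general construction. Their Theorem 1 assumes an intersection property for dimension reduction subspaces. It says that if the columns of a random matrix $U$ lie in the central subspace, then the smallest direct sum containing them lies in the groupwise central subspace.

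This theorem makes the groupwise problem depend on the ungrouped one in two ways. At the population level, the envelope inherits the distributional conditions of $U$. At the sample level, it needs an estimator of $U$, and the usual ones require $n>p$. Guo et al. list both restrictions as topics for further work, and they give no convergence rate.

In this article we address both. Theorem 1 gives necessary and sufficient conditions on $X$ for the SIR and DR envelopes to be unbiased in a group of size at least two. Theorem 2, the main result, concerns first-order inverse regression with a well-conditioned design, concentrated quadratic forms and few indices per group. Suppose that each squared signal exceeds $(p_\ell+r+\log g)/n$ by a specified factor of order $n^{o(1)}$. Then all the dimensions can be found, and each group can be estimated at a rate determined by its own size and signal alone. No separate condition on $p/n$ is imposed. Theorem 3 gives the corresponding lower bound.

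Three lines of earlier work are closest. First, Liu, Chiaromonte and Li (2017) developed least squares versions of groupwise reduction. Second, Lin, Zhao and Liu (2018) showed that ordinary SIR is consistent only when $p/n\to0$. Minimax rates for the ungrouped problem were obtained by Tan, Shi and Yu (2020), Lin et al. (2021) and Huang, Tian and Lin (2023). When $p>n$, these results rely on sparsity.

Third, Li, Liu and Chen (2019) studied a Gaussian linear model whose coefficient block for group $\ell$ has rank $d_\ell$. Under a restricted eigenvalue condition on the sample design, they bounded the total squared coefficient error by a multiple of $\sum_\ell d_\ell(p_\ell+r)/n$. That bound needs no signal condition, but it can diverge when there are many groups, and it then says nothing about a given group. Theorem 2 controls each group separately and has no $r$ in its rate. It assumes neither a linear model nor a restricted eigenvalue condition.

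Section 2 introduces the target, and Section 3 treats unbiasedness. Section 4 describes the estimator, whose properties are stated in Section 5. Special cases and limitations are discussed in Sections 6 and 7. The Appendix contains the proofs.

## 2 Groupwise central subspace and direct sum envelope

Let $X\in\mathbb R^p$ have mean zero and nonsingular covariance $\Sigma$. It is divided into known groups $X^{(\ell)}\in\mathbb R^{p_\ell}$, $\ell=1,\dots,g$, and $X^{(-\ell)}$ denotes the predictors outside group $\ell$. For a matrix $M$ with $p$ rows, $M_\ell$ is the block of rows belonging to group $\ell$. We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $M^+$ for the Moore–Penrose inverse, and $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$.

A subspace $\mathcal S$ is a dimension reduction subspace if $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$. It is *groupwise* if it has the form $\mathcal T_1\oplus\cdots\oplus\mathcal T_g$ with $\mathcal T_\ell\subseteq\mathbb R^{p_\ell}$. Let $\mathcal G$ be the intersection of all groupwise dimension reduction subspaces. This is the groupwise central subspace whenever the latter exists. We do not need to assume that it exists.

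**Definition 1.** A subspace $\mathcal T\subseteq\mathbb R^{p_\ell}$ is *sufficient for group $\ell$* if $Y\perp\!\!\!\perp X\mid(P_{\mathcal T}X^{(\ell)},X^{(-\ell)})$. The intersection of all such subspaces is denoted by $\mathcal G_\ell$.

The direct sum envelope $\mathcal E(U)$ of a random matrix $U$ is the smallest subspace $\mathcal T_1\oplus\cdots\oplus\mathcal T_g$ that contains $\operatorname{span}(U)$ almost surely. Dividing $U$ by $1+\|U\|$ does not change the envelope, so we may take $U$ to be square integrable. The following description is elementary.

**Proposition 1.** *We have $\mathcal G=\bigoplus_\ell\mathcal G_\ell$ and $\mathcal E(U)=\bigoplus_\ell\mathcal E_\ell(U)$, where $\mathcal E_\ell(U)=\operatorname{span}\mathbb E(U_\ell U_\ell^\top)$. If every dimension reduction subspace contains $\operatorname{span}(U)$ almost surely, then*
$$\mathcal E(U)\subseteq\mathcal G. \tag{1}$$
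*Whenever (1) holds, it is an equality if and only if $\operatorname{rank}\mathbb E(U_\ell U_\ell^\top)=\dim\mathcal G_\ell$ for every $\ell$.*

This contains the inclusion in Theorem 1 of Guo et al. It also amends their equality criterion, that $U$ lie in no proper subspace of $\mathcal G$, which is sufficient but not necessary. For example, take two singleton groups, $X\sim N(0,I_2)$ and $Y=X^{(1)}+X^{(2)}$. The SIR vector stays on one line, yet $\mathcal E(U)=\mathcal G=\mathbb R^2$.

## 3 Population-level unbiasedness

We now determine when (1) holds for the two estimators used by Guo et al. With $\Omega=\Sigma^{-1}$ and an independent copy $(\tilde X,\tilde Y)$, they are
$$U^{\rm SIR}=\Omega\,\mathbb E(X\mid Y),\qquad U^{\rm DR}=\Omega\big[2\Sigma-\mathbb E\{(X-\tilde X)(X-\tilde X)^\top\mid Y,\tilde Y\}\big]\Sigma^{-1/2}.$$
For a union $I$ of groups, let $Z^{(I)}=\Omega_{II}^{-1/2}(\Omega X)_I$. This is the standardized residual from the linear regression of $X^{(I)}$ on the remaining predictors $X^{(-I)}$.

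**Definition 2.** The set $I$ is *conditionally spherical* if $(OZ^{(I)},X^{(-I)})$ has the same distribution as $(Z^{(I)},X^{(-I)})$ for every orthogonal matrix $O$.

**Theorem 1.** *Suppose $p_\ell\ge2$.*

*(a) $\mathcal E_\ell(U^{\rm SIR})\subseteq\mathcal G_\ell$ for every response if and only if group $\ell$ is conditionally spherical.*

*(b) $\mathcal E_\ell(U^{\rm DR})\subseteq\mathcal G_\ell$ for every response if and only if $Z^{(\ell)}$ is standard normal and independent of $X^{(-\ell)}$.*

*(c) Suppose all groups have size at least two, and join two groups by an edge when their cross-covariance is nonzero. Then $U^{\rm SIR}$ satisfies (1) for every response if and only if each connected component is conditionally spherical.*

*The sufficiency assertions in (a) and (b) also hold when $p_\ell=1$.*

For $g=1$, part (a) amounts to Eaton's (1986) characterization of elliptical distributions, and our proof adapts his use of characteristic functions. Thus the hypothesis $\operatorname{span}(U^{\rm SIR})\subseteq\mathcal S_{Y|X}$ of Guo et al., where $\mathcal S_{Y|X}$ is the central subspace, holds for every response only when $X$ is elliptical.

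Their conclusion holds more widely. Multiply independent standard normal groups by positive, square integrable random scales that are independent of the normal vectors. The scales may have any joint law. Every group is then conditionally spherical, but $X$ is not elliptical if one scale is constant and another is not. On the other hand, part (c) shows that ellipticity is necessary when the graph is connected.

## 4 Sample-level algorithm

### 4.1 Target and assumptions

Let $\xi=\xi(Y)\in\mathbb R^r$ be a vector of centered response features, such as slice indicators or the coordinates of a multivariate response. Put
$$B=\Sigma^{-1}\mathbb E(X\xi^\top)=\mathbb E(U^{\rm SIR}\xi^\top),\qquad \mathcal E_\ell=\operatorname{span}(B_\ell),\qquad d_\ell=\dim\mathcal E_\ell .$$
The envelope of $B$ is $\bigoplus_\ell\mathcal E_\ell$. By Theorem 1(a), $\mathcal E_\ell\subseteq\mathcal G_\ell$ when group $\ell$ is conditionally spherical. Let $s_\ell$ be the smallest nonzero singular value of $B_\ell$, with the convention $s_\ell=1$ if $B_\ell=0$.

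We observe $n\ge2$ independent copies of $V=(X^\top,\xi^\top)^\top$.

**Assumption 1.** The vector $V$ is centered. For a known $\kappa\ge2$, we have $\Sigma\succeq\kappa^{-1}I$, $\operatorname{var}(V)\preceq\kappa I$, and
$$\|V^\top WV-\mathbb E(V^\top WV)\|_{L^k}\le\kappa k\|W\|_F \tag{2}$$
for all $k\ge2$ and all nonrandom $W$ of rank at most $r$.

Section 6 gives examples. In those examples, unknown means can be removed by using the differences $(V_{2i}-V_{2i-1})/\sqrt2$.

### 4.2 Algorithm

Let $C_0\ge1$ be a large constant depending only on $\kappa$, and set
$$a=\exp(C_0\sqrt{\log n}),\quad \epsilon_\ell^2=\frac{p_\ell+r+\log(gn)}n,\quad J=\lceil\sqrt{\log n}\,\rceil,\quad T=\lceil\kappa^2\log n\rceil .$$
Let $[M]_c$ be the matrix obtained by replacing each singular value $\sigma$ of $M$ with $\min(\sigma,c)$.

The algorithm has $J+1$ rounds. Each round uses a complete binary tree with $J$ levels, and each node owns $T$ batches of observations. All batches are disjoint. Each has $\lceil n/a^2\rceil$ observations, except that batch $t$ at the root of the last round receives a further $\lfloor n/\{4(T-t+1)^2\}\rfloor$.

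**Step 1.** Set the $p\times r$ pilot matrix $A$ to zero.

**Step 2.** Let $P_\ell=A_\ell A_\ell^+$ and $Q_\ell=A_\ell^+A_\ell$. For $p_\ell\times r$ matrices define
$$\Pi_\ell(M)=(I-P_\ell)M(I-Q_\ell),\qquad q_\ell(M,M')=(I-P_\ell)MA_\ell^+M'.$$
Visit the nodes from the bottom level to the root. At a node, let $\hat\Theta'$ and $\hat\Theta''$ be the outputs of its two children, both taken as zero at the bottom level. Set
$$\bar\Theta'_\ell=[\hat\Theta'_\ell]_{3a^4\epsilon_\ell},\qquad H_\ell=A_\ell+q_\ell(\bar\Theta'_\ell,\hat\Theta''_\ell).$$
Starting from $F_0=0$, compute for $t=1,\dots,T$
$$\begin{aligned}
G_t&=F_{t-1}+\kappa^{-1}\operatorname{ave}_t\{X(\xi-F_{t-1}^\top X)^\top\},\\
\tilde F_{t,\ell}&=G_{t,\ell}-[\Pi_\ell(G_{t,\ell}-H_\ell)]_{a^2\epsilon_\ell},\qquad \ell=1,\dots,g,\\
F_t&=[\tilde F_t]_{2\kappa},
\end{aligned}\tag{3}$$
where $\operatorname{ave}_t$ is the average over the node's batch $t$. The node outputs $\hat\Theta=F_T-H$.

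**Step 3.** In rounds $1,\dots,J$, take the singular value decomposition of each block $F_{T,\ell}$ at the root. Keep the terms with singular value at least $a^6\epsilon_\ell/2$, but no more than the largest $\lfloor a\rfloor$. Their sum is the new $A_\ell$. Return to Step 2.

**Step 4.** In round $J+1$, use the root's output to form
$$\hat{\mathcal E}_\ell=\operatorname{span}\{P_\ell+(I-P_\ell)\hat\Theta_\ell A_\ell^+\}.$$

The running time is polynomial in $n$, $p$ and $r$, and no covariance matrix is inverted.

Two features drive the analysis. The last truncation in (3) keeps the sampling noise in each block small, however large $p$ is. The tree controls bias. Near the pilot, a matrix of the same rank is an exactly quadratic function of its tangent coordinates. Inserting one estimate into both arguments of the quadratic term would create a bias that could accumulate over correlated groups, so the two arguments are estimated independently.

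Several ingredients are borrowed. Singular value thresholding is used by Cai, Candès and Shen (2010). Fresh samples in successive stages are used by Agarwal, Negahban and Wainwright (2012) and by Jain, Netrapalli and Sanghavi (2013). Leaving detected directions unpenalized is in the spirit of Zhang (2010). Independent copies are used to debias multilinear terms by Koltchinskii and Li (2023), and recursive independent sampling appears in the Picard schemes of E et al. (2019).

## 5 Order determination and rate of convergence

The next theorem is our finite-sample version of the envelope theorem.

**Theorem 2.** *There are constants $C_0$ and $C$, depending only on $\kappa$, with the following property. Suppose that Assumption 1 holds and that, for every $\ell$,*
$$d_\ell\le a,\qquad ns_\ell^2\ge a^{12}\{p_\ell+r+\log(gn)\}. \tag{4}$$
*Then, with probability at least $1-n^{-2}$, simultaneously for all $\ell$,*
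$$\dim\hat{\mathcal E}_\ell=d_\ell,\qquad \|P_{\hat{\mathcal E}_\ell}-P_{\mathcal E_\ell}\|^2\le C\,\frac{p_\ell+\log(gn)}{ns_\ell^2}. \tag{5}$$
*Moreover, for every $\ell$,*
$$\mathbb E\|P_{\hat{\mathcal E}_\ell}-P_{\mathcal E_\ell}\|^2\le C\,\frac{p_\ell}{ns_\ell^2}. \tag{6}$$
*If group $\ell$ is conditionally spherical and $d_\ell=\dim\mathcal G_\ell$, then $\mathcal E_\ell$ may be replaced by $\mathcal G_\ell$.*

The algorithm does not know $\Sigma$, $d_\ell$ or $s_\ell$. The rank of $B$ and the relative position of the row spaces of its blocks are not otherwise restricted. The factor $a^{12}=n^{o(1)}$ appears in the condition but not in the rates.

A standard Assouad argument gives the lower bound.

**Theorem 3.** *Let $X\sim N(0,I_p)$ and $\xi=Y=B^\top X+\varepsilon$, with $\varepsilon\sim N(0,I_r)$ independent of $X$. Fix all blocks of $B$ except $B_\ell$. Let $1\le d\le\min(p_\ell-1,r)$ and $s>0$. Every estimator satisfies*
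$$\sup\mathbb E\|P_{\hat{\mathcal E}_\ell}-P_{\mathcal E_\ell}\|^2\ge\frac1{64}\min\Big\{1,\frac{p_\ell-d}{ns^2}\Big\},$$
*where the supremum is over blocks $B_\ell$ of rank $d$ whose nonzero singular values lie in $[s,\sqrt2s]$.*

These models satisfy Assumption 1 when $\|B\|$ is bounded and $\kappa$ is large enough. Hence (6) has the minimax order when $1\le d_\ell\le p_\ell/2$. If also $r+\log g=O(p_\ell)$, the signal condition in (4) is necessary for uniform consistency, up to a factor $n^{o(1)}$.

With $g=1$, Theorem 3 shows that an unstructured central subspace cannot be estimated uniformly consistently when $n=o(p)$. Theorem 2 therefore covers cases in which the ungrouped problem has no uniformly consistent estimator.

## 6 Special cases

**A multivariate index model.** Let $X$ be normal, with the eigenvalues of $\Sigma$ bounded away from zero and infinity, and let
$$Y=f(\beta_1^\top X^{(1)},\dots,\beta_g^\top X^{(g)},\varepsilon)\in\mathbb R^r .$$
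Here each $\beta_\ell$ has orthonormal columns, $\varepsilon$ is an independent standard normal vector, and $f$ is an unknown map with bounded Lipschitz constant. Take $\xi=Y-\mathbb EY$.

Then $V$ is a Lipschitz image of a standard normal vector. For some bounded $K$, every convex 1-Lipschitz function of $V$ therefore deviates from its mean by $t$ with probability at most $2\exp(-t^2/K^2)$. Adamczak (2015) proved that a centered vector with this property satisfies, for an absolute constant $c$,
$$\mathbb P\{|V^\top WV-\mathbb E(V^\top WV)|\ge t\}\le2\exp\Big[-c\min\Big\{\frac{t^2}{K^4\|W\|_F^2},\frac t{K^2\|W\|}\Big\}\Big].$$
So Assumption 1 holds with $\kappa$ free of the dimensions.

Stein's identity gives $B_\ell=\beta_\ell\,\mathbb E(\partial_\ell f)^\top$, where $\partial_\ell f$ is the Jacobian in the $\ell$th argument. If this mean Jacobian has full column rank, then $\mathcal E_\ell=\mathcal G_\ell=\operatorname{span}(\beta_\ell)$, and $s_\ell$ is its smallest singular value. Now take $p_\ell=r=g$, $d_\ell=1$ and $s_\ell$ bounded below. All the indices are then recovered, uniformly over groups, from $n=p^{1/2+o(1)}$ observations. Every predictor may be active and $\Sigma$ may be dense.

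**A sliced scalar response.** Let $X$ be sub-Gaussian with a well-conditioned covariance, and let $\xi$ consist of a fixed number of centered slice indicators. A singular value decomposition of $W$ and the Cauchy–Schwarz inequality bound the left side of (2) by a multiple of $k\sqrt r\|W\|_F$. So Assumption 1 holds, and the target is the envelope of sliced SIR.

Since $\|B\|_F$ is now bounded, (4) forces the active groups to have total size $o(n)$. The number of inactive groups may still grow faster than any power of $n$. Theorem 2 then selects the active groups, finds their dimensions and estimates each at its own rate.

## 7 Discussion

Under the stated conditions, the direct sum envelope can be unbiased when the underlying estimator is biased, and it can be estimated from samples too small for the ungrouped problem.

Several questions remain. We do not know whether $a^{12}$ in (4) can be replaced by a constant, and we have not shown that the term $r$ there is necessary. The constants in the algorithm were chosen for the proof and are too large for routine use; we report no numerical study. Finally, Theorem 2 concerns first-order inverse regression. Like SIR, it misses directions that do not appear in $B$, and a counterpart for DR would be of interest.

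## Appendix: proofs

### Proof of Proposition 1

A subspace that contains a dimension reduction subspace is itself one. Hence the $\ell$th summands of groupwise dimension reduction subspaces are exactly the subspaces sufficient for group $\ell$. Intersecting summand by summand gives $\mathcal G=\bigoplus_\ell\mathcal G_\ell$.

Next, $\operatorname{span}(U)\subseteq\bigoplus_\ell\mathcal T_\ell$ almost surely if and only if $(I-P_{\mathcal T_\ell})U_\ell=0$ almost surely for all $\ell$. This is equivalent to $\mathcal T_\ell\supseteq\operatorname{span}\mathbb E(U_\ell U_\ell^\top)$ for all $\ell$, which proves the formula for $\mathcal E(U)$. Under the hypothesis for (1), every groupwise dimension reduction subspace contains $\mathcal E(U)$, and so does their intersection. The equality criterion follows by comparing dimensions. ∎

### Proof of Theorem 1

Write $Z=Z^{(\ell)}$, $W=X^{(-\ell)}$ and $\phi(t,w)=\mathbb E\exp(it^\top Z+iw^\top W)$. For $\mathcal T\subseteq\mathbb R^{p_\ell}$, put $\mathcal T'=\Omega_{\ell\ell}^{-1/2}\mathcal T$. The vector $X^{(\ell)}-\Omega_{\ell\ell}^{-1/2}Z$ is linear in $W$. Hence $\mathcal T$ is sufficient for group $\ell$ exactly when $Y\perp\!\!\!\perp X\mid(P_{\mathcal T'}Z,W)$. In particular, for the response $Y=t^\top Z+w^\top W$ we may take $\mathcal T'=\operatorname{span}(t)$.

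**Part (a).** Since $U^{\rm SIR}_\ell=\Omega_{\ell\ell}^{1/2}\mathbb E(Z\mid Y)$, the inclusion $\mathcal E_\ell(U^{\rm SIR})\subseteq\mathcal T$ means that $\mathbb E(Z\mid Y)\in\mathcal T'$ almost surely.

Suppose the group is conditionally spherical. Invariance under $2P_{\mathcal T'}-I$ gives $\mathbb E(Z\mid P_{\mathcal T'}Z,W)=P_{\mathcal T'}Z$. For sufficient $\mathcal T$, it follows that $\mathbb E(Z\mid Y)=\mathbb E(P_{\mathcal T'}Z\mid Y)\in\mathcal T'$. Intersecting over $\mathcal T$ gives the inclusion in $\mathcal G_\ell$.

Conversely, apply the inclusion to $Y=t^\top Z+w^\top W$. For $v\perp t$ it gives $\mathbb E(v^\top Z\mid Y)=0$, and hence $\partial_v\phi(t,w)=0$. Spheres in $\mathbb R^{p_\ell}$ are connected, so $\phi$ depends on $t$ only through $\|t\|$. This is conditional sphericity.

**Part (b).** The inclusion $\mathcal E_\ell(U^{\rm DR})\subseteq\mathcal T$ means that, for every unit $v\perp\mathcal T'$, the variable $z=v^\top Z$ satisfies
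$$\mathbb E\{(z-\tilde z)(X-\tilde X)\mid Y,\tilde Y\}=2\,\mathbb E(zX). \tag{7}$$
Suppose $Z$ is standard normal and independent of $W$, and $\mathcal T$ is sufficient. Then $z$ is independent of $((I-vv^\top)Z,W,Y)$. Also $X-z\,\mathbb E(zX)$ is linear in $((I-vv^\top)Z,W)$. These two facts give (7).

Conversely, $z$ is linear in $X$, so (7) implies $\mathbb E\{(z-\tilde z)^2\mid Y,\tilde Y\}=2$. Integrating out $\tilde Y$ gives $\mathbb E(z^2\mid Y)=1$. Substituting back gives $\mathbb E(z\mid Y)\mathbb E(\tilde z\mid\tilde Y)=0$, and so $\mathbb E(z\mid Y)=0$.

For the linear responses above, we obtain $\partial_v\phi=0$ and $\partial_v^2\phi=-\phi$ at $(t,w)$, for every unit $v\perp t$. The first identity gives $\phi(t,w)=h(\|t\|^2/2,w)$. The second gives $\partial h(u,w)/\partial u=-h(u,w)$ for $u>0$. Therefore $\phi(t,w)=e^{-\|t\|^2/2}\phi(0,w)$, as required.

**Part (c).** Let $\mathsf G$ be the closed group of orthogonal maps that preserve the law of $\Sigma^{-1/2}X$. Let $\mathcal K_I$ be the image under $\Sigma^{-1/2}$ of the coordinate subspace of $I$, and let $O(\mathcal K)$ denote the orthogonal maps that fix $\mathcal K^\perp$ pointwise.

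The vector $Z^{(I)}$ consists of orthonormal coordinates of the projection of $\Sigma^{-1/2}X$ onto $\mathcal K_I$. The vector $X^{(-I)}$ is an invertible linear function of the projection onto $\mathcal K_I^\perp$. So $I$ is conditionally spherical if and only if $O(\mathcal K_I)\subseteq\mathsf G$. Sufficiency now follows from (a).

For necessity we use the following fact, a form of results of Bianchi, Gardner and Gronchi (2022). Suppose $\mathsf G$ contains $O(\mathcal K)$, with $\dim\mathcal K\ge2$, and the reflection along a vector $u$ that is neither in $\mathcal K$ nor orthogonal to it. Then $\mathsf G$ contains $O(\mathcal L)$, where $\mathcal L=\mathcal K+\operatorname{span}(u)$.

To prove it, let $e$ be a unit normal to $\mathcal K$ in $\mathcal L$. The reflection maps $\mathcal K$ to a different hyperplane $\mathcal K'$ of $\mathcal L$, and $O(\mathcal K')\subseteq\mathsf G$ by conjugation. Some element of $\mathfrak{so}(\mathcal K')$ does not annihilate $e$. Subtracting its component in $\mathfrak{so}(\mathcal K)$ shows that the Lie algebra of $\mathsf G$ contains $ve^\top-ev^\top$ for some nonzero $v\in\mathcal K$. Conjugation by $O(\mathcal K)$ and scaling give all $v\in\mathcal K$. Thus the Lie algebra contains $\mathfrak{so}(\mathcal L)$. As $\mathsf G$ also contains a reflection of $\mathcal L$, the fact follows.

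By (a), $O(\mathcal K_m)\subseteq\mathsf G$ for every group $m$. Suppose $I$ is conditionally spherical, $m\notin I$ and $\Omega_{Im}\ne0$. Then $\mathcal K_m$ is not orthogonal to $\mathcal K_I$, so it has a basis none of whose vectors is orthogonal to $\mathcal K_I$. Adjoining these vectors one at a time shows that $I\cup\{m\}$ is conditionally spherical. Finally, inversion preserves block-diagonal structure, so the graphs defined by $\Omega$ and $\Sigma$ have the same components. ∎

### Proof of Theorem 2

Constants $C$ depend only on $\kappa$, and not on $C_0$. By taking $C_0$ large, we may assume that $a$ exceeds any such constant and that the total number of batches is at most $a^2/4$. Note that $a^{-J}\le1/n$.

Since $B^\top\Sigma B\preceq\operatorname{var}(\xi)$, we have $\|B\|\le\kappa$. Condition (4) then gives
$$a^6\epsilon_\ell\le s_\ell\le\kappa,\qquad n\ge a^{12}/\kappa^2,\qquad r\le n. \tag{8}$$
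The batches use at most $n/2+\pi^2n/24<n$ observations, so the algorithm is well defined.

The maps $M\mapsto[M]_c$ and $M\mapsto[\Pi_\ell(M)]_c$ are Frobenius projections onto closed convex sets. Such a projection is nonexpansive, and so is the identity minus the projection. The second line of (3) is therefore 1-Lipschitz in each of $G_{t,\ell}$ and $H_\ell$.

We shall split each error into a stochastic part, which is small in every fixed direction, and a remainder, which is controlled in Frobenius norm.

**1. A class of random matrices.** Write $S\in\mathcal N(\nu)$ if
$$\|\operatorname{tr}(W^\top S)\|_{L^k}\le\nu\sqrt k\,\|W\|_F$$
for all nonrandom $W$ and all $2\le k\le n/a^2$. The levels $\nu$ add when matrices are added. Suppose a random linear map is independent of $S$ and has norm at most $c$ with respect to $\|\cdot\|_F$. Conditioning on the map shows that it sends $S$ into $\mathcal N(c\nu)$.

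Let $P$ and $Q$ be nonrandom orthogonal projections, and let $k$ be in the above range with $k\ge3(\operatorname{rank}P+\operatorname{rank}Q)$. Then $S\in\mathcal N(\nu)$ implies
$$\big\|\,\|PSQ\|\,\big\|_{L^k}\le6\nu\sqrt k,\qquad \mathbb P(\|PSQ\|>17\nu\sqrt k)\le e^{-k}. \tag{9}$$
Indeed, $\|PSQ\|$ is at most twice the maximum of $|u^\top Sv|$ over $1/4$-nets of the unit spheres of the two ranges. The nets can be chosen to give at most $9^{k/3}\le e^k$ pairs. This proves the first bound, and Markov's inequality proves the second.

**2. A quadratic parametrization.** Fix a round and condition on all earlier rounds, so that $A$ is nonrandom. Step 3 multiplies $F_T$ on the left by a projection. Hence
$$\|A\|\le2\kappa,\qquad \operatorname{rank}A_\ell\le a,\qquad\|A_\ell^+\|\le2/(a^6\epsilon_\ell). \tag{10}$$
Call group $\ell$ *good* if $\|A_\ell-B_\ell\|\le a^4\epsilon_\ell$, and *bad* otherwise. Put
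$$b=\Big(\sum_{\ell\text{ bad}}\epsilon_\ell^2\Big)^{1/2}.$$

For a good group, Weyl's inequality, (8) and (10) show that $A_\ell$, $B_\ell$ and $P_\ell B_\ell$ all have rank $d_\ell$. Define
$$M_\ell=(I-P_\ell)B_\ell(P_\ell B_\ell)^+,\qquad\Theta_\ell=(I-M_\ell)(B_\ell-A_\ell).$$
Then $M_\ell=(I-P_\ell)M_\ell P_\ell$ and $\|M_\ell\|\le a^4/(a^6/2-a^4)\le1$. Because $B_\ell$ and $P_\ell B_\ell$ have the same row space, $M_\ell B_\ell=(I-P_\ell)B_\ell$. It follows that $\Theta_\ell=P_\ell(B_\ell-A_\ell)+M_\ell A_\ell$, and therefore
$$\begin{gathered}
\Pi_\ell(\Theta_\ell)=0,\qquad M_\ell=(I-P_\ell)\Theta_\ell A_\ell^+,\\
B_\ell=A_\ell+\Theta_\ell+q_\ell(\Theta_\ell,\Theta_\ell),\qquad \mathcal E_\ell=\operatorname{span}(P_\ell+M_\ell).
\end{gathered}\tag{11}$$

Set $\Theta_\ell=0$ for bad groups. We have $\|\Theta_\ell\|\le2a^4\epsilon_\ell$ and $\|\Theta\|_F\le6\kappa\sqrt r$. With respect to $\|\cdot\|_F$, both $q_\ell(\cdot,\Theta_\ell)$ and $q_\ell(\bar\Theta'_\ell,\cdot)$ have norm at most $\delta=6a^{-2}$.

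**3. The stochastic parts.** Put $\Gamma=I-\Sigma/\kappa$ and $\rho=1-\kappa^{-2}$, so that $\|\Gamma\|\le\rho$ and $\rho^T\le1/n$. At any node,
$$G_t=B+\Gamma(F_{t-1}-B)+N_t,$$
where $N_t$ is $\kappa^{-1}$ times the conditionally centered batch average in (3).

Given $F_{t-1}$, the variable $X^\top W(\xi-F_{t-1}^\top X)$ is a quadratic form in $V$. Its matrix has rank at most $r$ and Frobenius norm at most $(1+2\kappa)\|W\|_F$. Let $m_t\ge n/a^2$ be the batch size. By (2) and Bernstein's inequality,
$$\|\operatorname{tr}(W^\top N_t)\|_{L^k}\le C\big(\sqrt{k/m_t}+k/m_t\big)\|W\|_F .$$
Hence $N_t\in\mathcal N(Cm_t^{-1/2})$.

We attach a matrix $S^\Theta$ to each node recursively. Let $S'$ and $S''$ be the matrices attached to its children, both zero at the bottom level. Put $S_0=0$ and $D_t=\Gamma S_{t-1}+N_t$. For good groups define
$$\begin{aligned}
S^H_\ell&=q_\ell(S'_\ell,\Theta_\ell)+q_\ell(\bar\Theta'_\ell,S''_\ell),\\
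S_{t,\ell}&=D_{t,\ell}-\Pi_\ell(D_{t,\ell})+\Pi_\ell(S^H_\ell).
\end{aligned}\tag{12}$$
For bad groups set $S^H_\ell=S_{t,\ell}=0$. Finally put $S^\Theta=S_T-S^H$.

These matrices depend only on the batches in the node's subtree. In particular, $\bar\Theta'$ is independent of $S''$. So if $S',S''\in\mathcal N(\nu)$, then $S^H\in\mathcal N(2\delta\nu)$. Since $\Pi_\ell$ is an orthogonal projection for the Frobenius inner product, induction on $t$ shows that $D_t$ and $S_t$ have level at most
$$C\sum_{u\le t}\rho^{t-u}m_u^{-1/2}+C\delta\nu. \tag{13}$$
The same holds for $S^\Theta$, with $t=T$.

Take $\nu=C_1a/\sqrt n$, where $C_1$ is large and depends only on $\kappa$. For large $a$, (13) is at most $\nu$. Induction up the tree then puts every $D_t$, $S_t$, $S^H$ and $S^\Theta$ in $\mathcal N(\nu)$. At the root of the last round we have $m_u\ge n/\{4(T-u+1)^2\}$, and (13) gives the stronger conclusion
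$$S^\Theta\in\mathcal N(C/\sqrt n). \tag{14}$$

**4. A high-probability event.** Let $P$ be block diagonal with blocks $P_\ell$. Every nonzero singular value of a block of $A$ is at least $a^6\sqrt{r/n}/2$, while $\|A\|_F^2\le4\kappa^2r$. Hence $\operatorname{rank}P\le16\kappa^2n/a^{12}$.

Let $S$ be any of the matrices $D_t,S_t,S^H,S^\Theta$. Apply (9) to each block of $S$ with $k=3n\epsilon_\ell^2$, and to $PS$ with $k=51\kappa^2n/a^{12}$. By (8), both values are admissible and at least $3\log(gn)$. Thus each of the bounds
$$\|S_\ell\|\le a^2\epsilon_\ell/2\quad(\ell=1,\dots,g),\qquad\|PS\|\le a^{-4} \tag{15}$$
fails with probability at most $(gn)^{-3}$. Over all rounds there are at most $a^2$ such matrices. The event $\mathcal B$ that (15) holds for all of them therefore has probability at least $1-2ga^2(gn)^{-3}$.

On $\mathcal B$ we claim that
$$\|B+S_t\|\le2\kappa. \tag{16}$$
Note that $P_\ell S^H_\ell=0$, $A_\ell^+=A_\ell^+P_\ell$ and, for a good group, $P_\ell\Theta_\ell=P_\ell(B_\ell-A_\ell)$. So (12) can be written as
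$$\begin{aligned}
S_{t,\ell}={}&P_\ell D_{t,\ell}+\{(I-P_\ell)(D_{t,\ell}-S^H_\ell)A_\ell^+\}A_\ell\\
&+\{(I-P_\ell)S'_\ell A_\ell^+\}(B_\ell-A_\ell)+\{(I-P_\ell)\bar\Theta'_\ell A_\ell^+\}P_\ell S''_\ell .
\end{aligned}$$
Stacked over the good groups, the four terms are block-diagonal matrices multiplying $PD_t$, $A$, $B-A$ and $PS''$. By (10) and (15),
$$\|S_t\|\le(1+4\kappa+3\kappa+\delta)a^{-4}\le\kappa,$$
which proves (16).

**5. The remainders.** Work on $\mathcal B$. Let $R_t=F_t-B-S_t$. For good groups define $R^H$ and $R^\Theta$ by
$$H_\ell=B_\ell-\Theta_\ell+S^H_\ell+R^H_\ell,\qquad\hat\Theta_\ell=\Theta_\ell+S^\Theta_\ell+R^\Theta_\ell,$$
and set both to zero for bad groups. For good groups, $R^\Theta_\ell=R_{T,\ell}-R^H_\ell$. Let $R'$ and $R''$ be the matrices $R^\Theta$ of the children. At the bottom level both equal $-\Theta$.

By (11) and bilinearity, a good group satisfies
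$$R^H_\ell=q_\ell(\bar\Theta'_\ell-\Theta_\ell-S'_\ell,\Theta_\ell)+q_\ell(\bar\Theta'_\ell,R''_\ell).$$
Since $\|\Theta_\ell+S'_\ell\|\le3a^4\epsilon_\ell$, nonexpansiveness gives $\|\bar\Theta'_\ell-\Theta_\ell-S'_\ell\|_F\le\|R'_\ell\|_F$. Hence
$$\|R^H\|_F\le\delta(\|R'\|_F+\|R''\|_F). \tag{17}$$

Next, $G_t=B+D_t+\Gamma R_{t-1}$. Consider the second line of (3) for a good group, with $G_{t,\ell}$ replaced by $B_\ell+D_{t,\ell}$ and $H_\ell$ replaced by $H_\ell-R^H_\ell$. By (11), the matrix being truncated is $\Pi_\ell(D_{t,\ell}-S^H_\ell)$. By (15) the truncation leaves it unchanged, so the result is exactly $B_\ell+S_{t,\ell}$. The Lipschitz property gives
$$\|\tilde F_{t,\ell}-B_\ell-S_{t,\ell}\|_F\le\|(\Gamma R_{t-1})_\ell\|_F+\|R^H_\ell\|_F. \tag{18}$$

For a bad group, replace only $G_{t,\ell}$ by $B_\ell+D_{t,\ell}$. Put $\tau=a^2\epsilon_\ell$ and $L=\Pi_\ell(B_\ell-H_\ell)$. Then $\operatorname{rank}L\le2a$, because $\Pi_\ell(A_\ell)=0$ and both $B_\ell$ and $H_\ell-A_\ell$ have rank at most $a$. With $L'=L+\Pi_\ell(D_{t,\ell})$, the result differs from $B_\ell$ by
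$$D_{t,\ell}-[L']_\tau=\{D_{t,\ell}-\Pi_\ell(D_{t,\ell})\}-L+\{L'-[L']_\tau\}.$$
The left side has spectral norm at most $2\tau$. Each of the three terms on the right has rank at most $2a$. For the last term this follows from Weyl's inequality and $\|L'-L\|\le\tau$. The Frobenius norm is therefore at most $2\tau\sqrt{6a}$. As $S_{t,\ell}=0$,
$$\|\tilde F_{t,\ell}-B_\ell-S_{t,\ell}\|_F\le\|(\Gamma R_{t-1})_\ell\|_F+5a^{5/2}\epsilon_\ell. \tag{19}$$

By (16), the last truncation in (3) cannot increase the distance to $B+S_t$. Combining (18) and (19) gives
$$\|R_t\|_F\le\rho\|R_{t-1}\|_F+\|R^H\|_F+5a^{5/2}b .$$
Now $\|R_0\|_F\le\kappa\sqrt r$ and $C\delta\le1/a$. Iterating over $t$ and using (17), we obtain
$$\max(\|R_T\|_F,\|R^\Theta\|_F)\le a^{-1}\max(\|R'\|_F,\|R''\|_F)+C(\sqrt r/n+a^{5/2}b).$$
Iterate this over the $J$ levels, starting from $\|\Theta\|_F\le6\kappa\sqrt r$. At the root,
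$$\max(\|R_T\|_F,\|R^\Theta\|_F)\le C(\sqrt r/n+a^{5/2}b). \tag{20}$$

**6. Elimination of the bad groups.** Suppose that $\|F_{T,\ell}-B_\ell\|\le a^4\epsilon_\ell/2$ at the root. Then Step 3 keeps exactly $d_\ell$ terms, and the group is good in the next round. By (15), a group that is bad in the next round must therefore have $\|R_{T,\ell}\|\ge a^4\epsilon_\ell/4$. So (20) gives
$$b_{\rm new}\le4a^{-4}\|R_T\|_F\le a^{-1}(b+\sqrt r/n).$$
In the first round the bad groups are those with $B_\ell\ne0$, so $b\le a^{-6}\|B\|_F\le\sqrt r$. After $J$ rounds,
$$b\le2\sqrt r/n<\sqrt{r/n}\le\min_\ell\epsilon_\ell .$$
Hence, on $\mathcal B$, every group is good in the last round.

**7. The last round.** On $\mathcal B$ we now have $\dim\hat{\mathcal E}_\ell=\operatorname{rank}A_\ell=d_\ell$ and $\|A_\ell^+\|\le2/s_\ell$. Put $\hat M_\ell=(I-P_\ell)\hat\Theta_\ell A_\ell^+$.

By (11), a unit vector of $\mathcal E_\ell$ has the form $x+M_\ell x$, with $x=P_\ell x$ and $\|x\|\le1$. It lies within $\|\hat M_\ell-M_\ell\|$ of $x+\hat M_\ell x\in\hat{\mathcal E}_\ell$. The two subspaces have equal dimension, so (11) and (20) with $b=0$ yield
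$$\|P_{\hat{\mathcal E}_\ell}-P_{\mathcal E_\ell}\|\le\|\hat M_\ell-M_\ell\|\le\frac2{s_\ell}\Big(\|S^\Theta_\ell Q_\ell\|+\frac C{\sqrt n}\Big). \tag{21}$$

Given the earlier rounds, $Q_\ell$ is nonrandom and has rank at most $p_\ell$. Apply (9) and (14) with $k=6p_\ell+3\log(gn)$, which is admissible by (8). Together with (21), this proves (5) outside an event of probability at most $(2ga^2+g)(gn)^{-3}\le n^{-2}$.

Applying (9) and (14) with $k=6p_\ell$ gives $\mathbb E\|S^\Theta_\ell Q_\ell\|^2\le Cp_\ell/n$. The loss is at most one off $\mathcal B$, and $n^{-2}\le\kappa^2p_\ell/(ns_\ell^2)$. So (21) also proves (6). The last assertion follows from $\mathcal E_\ell\subseteq\mathcal E_\ell(U^{\rm SIR})$ and Theorem 1(a). ∎

### Proof of Theorem 3

Let $m=p_\ell-d$ and $\theta^2=\min\{1/m,1/(4ns^2)\}$. Let $\omega\in\mathbb R^{p_\ell}$ have zeros in its first $d$ coordinates and independent uniform signs in the others. Take
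$$B_\ell=s\,(e_1,\dots,e_{d-1},\,e_d+\theta\omega,\,0,\dots,0).$$
Its nonzero singular values lie in $[s,\sqrt2s]$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence $2ns^2\theta^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator of a given sign therefore errs with probability at least $1/4$.

Now $P_{\mathcal E_\ell}e_d=(e_d+\theta\omega)/(1+m\theta^2)$. Estimate the signs by those of the last $m$ coordinates of $P_{\hat{\mathcal E}_\ell}e_d$. Each wrong sign contributes at least $\theta^2/4$ to $\|(P_{\hat{\mathcal E}_\ell}-P_{\mathcal E_\ell})e_d\|^2$. The average risk is thus at least $m\theta^2/16$, which gives the stated bound. ∎
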